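\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{sectsty}
\allsectionsfont{\sffamily}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mscr}{\mathcal{M}}
\newcommand{\Pscr}{\mathcal{P}}
\newcommand{\Lscr}{\mathcal{L}}
\newcommand{\ex}{\mathrm{ex}}

\title{\textsf{\textbf{Near-Optimal Offer Sets in Logarithmic Time}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online platform has milliseconds to choose $k$ of its $n$ items for a user whose tastes it knows only in distribution. Farias, Li and Sinha gave a sub-linear time algorithm for this task. It loses a factor of $1-1/e$, requires a near neighbor index, and assumes that each type of user cares about few items. The obvious alternative, computing the answers in advance, appears to require exponentially many offer sets.

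We determine when polynomially many suffice. We maximize conversion under any random utility model with Lipschitz mean utilities, independent noise, and an outside option of bounded density. Users are distributions of bounded $\chi^2$-divergence from a population. Call a class of populations \emph{cohesive} if no fixed fraction of the mass can be split into arbitrarily small, uniformly separated clusters. The Gaussians of bounded covariance, in all dimensions, form such a class. For every cohesive class and fixed $\epsilon>0$, polynomial preprocessing lets us serve each user, in time $O(k+\log n)$, an offer set whose conversion probability is within $\epsilon$ of optimal. For every class that is not cohesive, $n^{k/4}$ precomputed sets can be necessary, and even polynomial time per user is insufficient unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{abstract}

\section{Introduction}

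Recommendation and assortment systems choose a small set of items from a very large catalog, once per page view. A good set hedges across the things that the user might want, so its items cannot be scored one at a time. Yet the time available is too short even to read the catalog.

\citet{fls} formalized this problem. A user is a random point $U$ in a metric space of types, $f(S,u)$ is the reward from offering the set $S$ to type $u$, and the goal is to solve
\[
\max_{S\subset V,\ |S|\le k}\E[f(S,U)]
\]
in time sub-linear in $n=|V|$. Their main example is conversion: the probability that a utility-maximizing user selects something from $S$. They guarantee $(1-1/e)[(1-\epsilon_1)\OPT-\epsilon_2]$ in time growing as a power of $n$ below one. This requires a near neighbor data structure for the metric space, and that the rewards of the individual items sum to a sub-linear quantity for every type.

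Two obstacles stand in the way of doing better. Conversion contains maximum coverage, for which $1-1/e$ is optimal even with polynomial time per user \citep{feige}. And precomputation, which would make the response nearly instantaneous, seems to need an exponentially large table; \citet{fls} set it aside partly for this reason. We show that both obstacles have the same cause, which is a geometric property of the population of users. When the population lacks this property, both disappear.

\subsection{Our Contributions}

We study conversion under a general random utility model. There is a population $P$ of types, and a user is given by a density with respect to $P$ whose second moment is at most $K$. An \emph{$\epsilon$-menu} is a list of feasible offer sets that contains, for every user, a set with conversion probability at least $\OPT-\epsilon$. A class of populations is \emph{cohesive} if families of tiny, well-separated clusters carry vanishing total mass (Definition~\ref{def:coh}). In this summary $\epsilon$ and $K$ are constants, while $k$ and the dimension are unrestricted.

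\begin{enumerate}
\item \textbf{\textsf{A Logarithmic Time Algorithm:}} For every cohesive class, we compute an $\epsilon$-menu in polynomial time, with an exponent that does not depend on $k$ (Theorem~\ref{thm:menu}). A table then finds a near-optimal entry for a given user in time $O(k+\log n)$ (Theorem~\ref{thm:query}). No factor of $1-1/e$ is lost, no near neighbor index is used, and users may be interested in the whole catalog. Even the case of a single user appears to be new: it gives an additive approximation scheme for conversion under the multinomial probit model with bounded variances and arbitrary correlations among items.

\item \textbf{\textsf{A Characterization:}} Cohesion is also necessary (Theorem~\ref{thm:converse}). For every other class there are $\epsilon$ and $K$ for which menus need $n^{k/4}$ sets, so that little can be saved over listing all offer sets. For such a class, no polynomial time algorithm achieves $\OPT-\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

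\item \textbf{\textsf{The Exponent for Gaussian Populations:}} If tastes are Gaussian with covariance $\sigma^2I$, $\sigma\ge1$, our menus have size $n^{\exp(O(\sigma^2\epsilon^{-2}\log^2(2K/\epsilon)))}$. Size $n^{\exp(\Omega(\sigma^2\epsilon^{-2}))}$ is necessary, unconditionally (Theorem~\ref{thm:gauss}).
\end{enumerate}

These results concern what is possible in principle, since the preprocessing polynomial has very large degree. Our assumptions also do not contain those of \citet{fls}, who allow general submodular rewards, atomic user distributions and a changing catalog.

Section~\ref{sec:model} gives the model. Section~\ref{sec:overview} proves the structural lemma behind the algorithm, and Section~\ref{sec:detail} gives the algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\subsection{Related Work}

\paragraph{Real-Time Personalization:} The closest work is \citet{fls}. Subsequently, \citet{an} obtained a $(1-\epsilon)$-approximation in time about $n^{1-c(\epsilon,k)}$ for a different objective, given by one attention layer, under restrictions on dimension and non-negative rank. Our final lookup step, a table indexed by a random summary of $O(\log n)$ bits, follows the near neighbor structure of \citet{kor}.

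\paragraph{Assortment and Subset Selection:} The greedy algorithm gives $1-1/e$ for conversion \citep{nwf}. Approximation schemes are known for mixtures of a constant number of logit models \citep{dgz}, and for the expected maximum of \emph{independent} variables \citep{chen,mehta,ss}. In our model the shared type makes utilities dependent. \citet{hunter} treat jointly Gaussian utilities through a surrogate objective, and \citet{bcm} improve on $1-1/e$ for certain geometric coverage problems.

We borrow several tools. Reserving a small part of the budget to cover the easy part of the objective appears, for independent variables, in \citet{mehta}. Poisson approximation is used for stochastic optimization by \citet{ly}. We also use Maurey's sampling argument in the manner of \citet{barman}, and the rounding of \citet{as} and \citet{srin}. A menu resembles the approximate Pareto sets of \citet{py}, whose size bound is exponential in the number of objectives. Here every type contributes an objective.

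\paragraph{Metric Measure Geometry:} A sequence of metric measure spaces \emph{dissipates} if nearly all of the mass breaks into small separated pieces \citep{gromov,shioya}. Cohesion forbids any fixed fraction of the mass from doing so. Our structural lemma is related in spirit to results on multiple peaks of Gaussian fields \citep{dez} and on sparsifying their suprema \citep{dnos}. It uses neither Gaussianity nor linearity, and its error does not scale with the expected supremum.

\section{Model and Assumptions}\label{sec:model}

Let $V$ be a set of $n\ge2$ items, and call $S\subset V$ \emph{feasible} if $|S|\le k$. Types lie in a separable metric space $(\Mscr,d)$. Type $u$ receives utility $\mu_v(u)+\xi_v$ from item $v$, and utility $\xi_\emptyset$ from selecting nothing. Its conversion probability is
\[
f(S,u)=\Pr\Big(\max_{v\in S}\,(\mu_v(u)+\xi_v)>\xi_\emptyset\Big).
\]

\begin{assumption}\label{as:rum}
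Each $\mu_v:\Mscr\to\R$ is $1$-Lipschitz. The real random variables $\xi_v$ and $\xi_\emptyset$ are independent of each other and of the type, and $\xi_\emptyset$ has a density bounded by $1$.
\end{assumption}

The two constants equal to $1$ only fix the units of utility and distance. The $\xi_v$ may have arbitrary and different laws, and may be zero. The conversion model of \citet{fls} has $\mu_v(u)=\mu(d(v,u))$ and identically distributed noise. It is covered whenever $\mu$ is Lipschitz and the noise has bounded density.

\subsection{Users and the Population}

The population is a Borel probability measure $P$ on $\Mscr$, known in advance. What we learn about a particular user reweights it.

\begin{assumption}\label{as:user}
A user is a probability density $\psi$ with respect to $P$ satisfying $\int\psi^2\,dP\le K$.
\end{assumption}

We write $g_\psi(S)=\int f(S,u)\psi(u)\,dP(u)$, and $\OPT(\psi)$ for its maximum over feasible $S$. A feasible set is \emph{$\epsilon$-optimal} for $\psi$ if $g_\psi(S)\ge\OPT(\psi)-\epsilon$.

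\begin{definition}[Cohesion]\label{def:coh}
Let $\Delta_P(s,\theta)$ be the supremum of $\sum_jP(A_j)$ over finite families of Borel sets with $P(A_j)\le\theta$ for all $j$ and $d(A_i,A_j)\ge s$ for all $i\ne j$. A class $\Pscr$ of populations, possibly on different spaces, is \emph{cohesive} if
\[
\lim_{\theta\to0}\ \sup_{P\in\Pscr}\Delta_P(s,\theta)=0\qquad\text{for every }s>0.
\]
\end{definition}

Let $\omega=(u,t)$ consist of a type $u\sim P$ and an independent outside utility $t\sim\xi_\emptyset$. Unless indicated otherwise, $\E$ is expectation over $\omega$. For $S\subset V$ and $x\in[0,1]^V$, put
\[
p_v(\omega)=\Pr(\mu_v(u)+\xi_v>t),\qquad q_S=\prod_{v\in S}(1-p_v),\qquad \lambda_x=\sum_vx_vp_v,\qquad\lambda_S=\sum_{v\in S}p_v,
\]
where the probability is over $\xi_v$. Thus $g_\psi(S)=1-\E[\psi\,q_S]$, and $\lambda_S(\omega)$ is the expected number of acceptable items in $S$.

An algorithm accesses the instance by sampling $\omega$ and by evaluating $p_v(\omega)$ and $\psi(u)$ at sampled points, each at unit cost. The density $\psi$ is available only once the user arrives. For fixed accuracy our algorithms need only $O(\log n)$ digits of each value, and we ignore arithmetic rounding errors.

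\subsection{Examples}\label{sec:ex}

\paragraph{Cohesive Populations:} Distributions on a fixed ball of fixed dimension form a cohesive class, since the ball holds boundedly many separated sets. Isoperimetry gives examples in unbounded dimension. Let $\Phi$ be the standard normal distribution function. The following is proved in Appendix~\ref{app:iso}.

\begin{proposition}\label{prop:iso}
Let $P$ have density $e^{-\Psi}$ on a Euclidean space, with $\Psi(u)-\|u\|^2/(2\sigma^2)$ convex. Then, with $\rho=s/(2\sigma)$,
\[
\Delta_P(s,\Phi(-z))\le\exp(\rho^2/2-\rho z)\qquad\text{for all }s,z>0.
\]
\end{proposition}

The same bound holds for $1$-Lipschitz images of such $P$, because preimages of separated sets are separated. This includes every Gaussian with covariance at most $\sigma^2I$. Mixtures of a bounded number $J$ of populations from a cohesive class are again cohesive: discarding components of weight below $\delta$ gives $\Delta_P(s,\theta)\le J\delta+\max_i\Delta_{P_i}(s,\theta/\delta)$.

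Log-concavity alone is not enough. For independent standard exponential coordinates, let $A_j$ be the event that coordinate $j$ exceeds all the others by $1$. These sets are $\sqrt2$-separated and equally likely, and their total mass is $1/e$ in every dimension above one.

\paragraph{Multinomial Probit:} Let the item utilities be jointly Gaussian with any means, any correlations, and variances at most $\sigma^2$, and let $\xi_\emptyset$ be an independent standard normal. The utilities can be written as $\mu_v(u)=b_v+\beta_v^\top u$ with $\|\beta_v\|\le1$ and $u\sim N(0,\sigma^2I)$. We take $\xi_v=0$ and $\psi\equiv1$.

\paragraph{Smoothed Browsing Histories:} In the main example of \citet{fls}, items are unit vectors in $\R^D$, $\mu_v(u)=v^\top u$, and $U$ is uniform on unit vectors $u_1,\dots,u_m$ from the user's history. Add $N(0,\sigma^2I)$ to $U$, which perturbs each mean utility by a normal variable of variance $\sigma^2$. With $P=N(0,\sigma^2I)$, the density is
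\[
\psi(u)=\frac1m\sum_{i=1}^m\exp\Big(\frac{u_i^\top u-1/2}{\sigma^2}\Big).
\]
By convexity, Assumption~\ref{as:user} holds with $K=e^{1/\sigma^2}$, for every history and every dimension.

\section{Algorithm Overview}\label{sec:overview}

An offer set takes about $k\log n$ bits to name. We will show that $O(\log n)$ bits about it are enough to build a lottery over offer sets that is almost as good for all users at once. The algorithm has two steps:
\begin{itemize}
\item[(a)] Offline, enumerate all of these short descriptions, and add samples from each lottery to the menu.
\item[(b)] Online, evaluate $\psi$ at $O(\log n)$ fixed random types, and use the values as an address in a table.
\end{itemize}

The difficulty in step (a) comes from items that each appeal strongly to their own small group of types. If these items matter, each one has to be named. The next lemma shows that in a cohesive population they rarely matter, except where many items are acceptable at once. Elsewhere, the probability $p_v$ can be capped at a constant $w_v$, and the caps have a sum that does not depend on $|S|$.

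\begin{lemma}\label{lem:caps}
Let $S\subset V$, $C\ge1$, $s>0$ and $\theta\in(0,1]$. There are caps $w_v\in[0,1]$ with $\sum_{v\in S}w_v\le C/\theta$, and a set $Z\subset\Mscr\times\R$ with $\Pr((u,\xi_\emptyset)\in Z)\le2s$ for every $u$, such that the excess $\ex=\sum_{v\in S}(p_v-w_v)_+$ satisfies
\[
\E\big[\ex\cdot\one\{\lambda_S\le C,\ \omega\notin Z\}\big]\le4C\,\Delta_P(s,\theta).
\]
\end{lemma}

\begin{proof}
If $|S|\le C$, take $w_v=1$ and $Z=\emptyset$. Otherwise let
\[
h(u)=\inf\{t:\lambda_S(u,t)\le C\},\qquad Z=\{(u,t):h(u)\le t<h(u)+2s\}.
\]
The function $\lambda_S(u,\cdot)$ is right-continuous and decreases from $|S|$ to $0$. So $h$ is finite and $\lambda_S(u,h(u))\le C$. Since $\lambda_S(u',t+d(u,u'))\le\lambda_S(u,t)$, the function $h$ is $1$-Lipschitz. The claim about $Z$ follows from the bound on the density of $\xi_\emptyset$.

Draw the noise $(\xi_v)_{v\in S}$ once, and use it for all types. This defines random sets
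\[
A_v=\{u:\mu_v(u)+\xi_v>h(u)+2s\}\ \subset\ B_v=\{u:\mu_v(u)+\xi_v>h(u)\}.
\]
Since $\mu_v-h$ is $2$-Lipschitz, $A_v$ is at distance at least $s$ from the complement of $B_v$. Call $v$ \emph{light} if $P(B_v)\le\theta$, and let $w_v$ be the probability that $v$ is not light. By Markov's inequality,
\[
\sum_{v\in S}w_v\le\frac1\theta\sum_{v\in S}\E_\xi[P(B_v)]=\frac1\theta\int\lambda_S(u,h(u))\,dP(u)\le\frac C\theta .
\]
Put $a_v(u)=\Pr(v\text{ is light and }u\in A_v)$. If $\lambda_S(\omega)\le C$ and $\omega\notin Z$, then $t\ge h(u)+2s$, and hence $p_v(\omega)\le\Pr(u\in A_v)\le w_v+a_v(u)$. It remains to show that $\sum_v\int a_v\,dP\le4C\Delta_P(s,\theta)$.

Let $R$ contain each item of $S$ independently with probability $1/(2C)$. For light $v\in R$ put
\[
F_v=A_v\setminus\bigcup_{v'\in R\setminus\{v\}}B_{v'},
\]
and put $F_v=\emptyset$ for all other $v$. Each $F_v$ has mass at most $\theta$. If $F_v$ and $F_{v'}$ are non-empty and $v\neq v'$, then $F_v\subset A_v$ while $F_{v'}$ avoids $B_v$, so they are $s$-separated. Therefore $\sum_vP(F_v)\le\Delta_P(s,\theta)$ for every outcome. On the other hand, independence and a union bound give, for each $u$,
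\[
\Pr(u\in F_v)\ge\frac{a_v(u)}{2C}\Big(1-\frac{\lambda_S(u,h(u))}{2C}\Big)\ge\frac{a_v(u)}{4C}.
\]
Integrating over $u$ and summing over $v$ completes the proof.
\end{proof}

Lemma~\ref{lem:caps} splits the value of $S$ into three parts. Items with large caps are few, so we can name them. The capped probabilities of the other items have a bounded sum, so a sample of constant size describes them. Finally, the region where $\lambda_S>C$ may be very complicated, but it does not have to be described. We will cover it with a small fraction of the budget, without knowing the unnamed items.

\section{Our Approach in Detail: Precomputed Menus}\label{sec:detail}

Fix $\epsilon\in(0,1]$ and $K\ge1$. Suppose that we are given $\theta\in(0,1]$ with
\begin{equation}\label{eq:theta}
\Delta_P(\epsilon/8,\theta)\le2^{-18}\epsilon^5/K^2 .
\end{equation}
In a cohesive class, one $\theta$ works for all populations. Set
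\[
s=\frac\epsilon8,\qquad\gamma=\frac{s^2}K,\qquad C=\frac2{s\gamma},\qquad\Lambda=\frac C\theta+1,\qquad N=\Big\lceil\frac{\Lambda^2}{\gamma^2}\Big\rceil,\qquad\tau=\frac{K^4}{\epsilon^{10}\theta^2}.
\]
Then $N=O(\tau)$, and \eqref{eq:theta} says exactly that $4C\Delta_P(s,\theta)\le\gamma$. We will twice use the following consequence of the weighted AM--GM inequality:
\begin{equation}\label{eq:amgm}
y^{1-a}\le y+a\qquad\text{for }y,a\in(0,1].
\end{equation}

\subsection{Sketching an Offer Set}

\begin{definition}[Sketch]
A \emph{sketch} is a pair $(Q,H)$, where $Q\subset V$ has size at most $\min\{k,\Lambda/s\}$, and
\[
H=\frac WN\sum_{j=1}^N\min\{p_{v_j}/c_j,\,1\}.
\]
Here $v_j\in V$, and $c_j\in(0,1]$ and $W\in[0,\Lambda]$ are multiples of $1/n$.
\end{definition}

There are at most $(n+1)^{\Lambda/s}(n\Lambda+1)n^{2N}=n^{O(\tau)}$ sketches.

Fix a feasible $S$. Apply Lemma~\ref{lem:caps}, and round each cap up to a positive multiple of $1/n$. The excess does not increase, and the caps now sum to at most $\Lambda$. Define
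\begin{equation}\label{eq:split}
Q=\{v\in S:w_v>s\},\qquad T=S\setminus Q,\qquad\bar p_v=\min\{p_v,w_v\},\qquad H_S=\sum_{v\in T}\bar p_v .
\end{equation}

\begin{lemma}\label{lem:sketch}
There is a sketch $(Q,H)$, with $Q$ as in \eqref{eq:split}, such that $\E|H-H_S|\le\gamma$.
\end{lemma}

\begin{proof}
The size bound on $Q$ is immediate. Let $W=\sum_{v\in T}w_v$. If $T$ is empty, take $H=0$. Otherwise draw $v_1,\dots,v_N$ independently from $T$ with probabilities $w_v/W$, and put $c_j=w_{v_j}$. For each $\omega$, the value $H(\omega)$ has mean $H_S(\omega)$ and variance at most $W^2/N\le\gamma^2$. So some outcome satisfies the bound.
\end{proof}

\subsection{Rebuilding an Offer Set from Its Sketch}

Given a sketch $(Q,H)$, let
\[
X_Q=\Big\{x\in[0,1]^V:\ x_v=0\text{ for }v\in Q,\ \ \sum_vx_v\le k-|Q|\Big\}.
\]
Let $x^0$ and $x^1$ solve the following two convex programs, respectively, to additive error $\gamma$:
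\begin{equation}\label{eq:programs}
\min_{x\in X_Q}\E\big[e^{-s\lambda_x}\big],\qquad\qquad\min_{x\in X_Q}\E\big[(H-\lambda_x)_+\big].
\end{equation}
Appendix~\ref{app:saa} shows how to find them in polynomial time. We combine them as
\[
\hat x=s\,x^0+(1-s)\,x^1\in X_Q,\qquad\hat q=q_Q\,e^{-\lambda_{\hat x}}.
\]
The second program matches the sampled part of the sketch. The first covers, at once, every region in which some feasible completion of $Q$ has many acceptable items.

\begin{lemma}\label{lem:back}
For every $T\subset V$ with $\one_T\in X_Q$, we have $\E\big[e^{-s\lambda_{x^0}}\one\{\lambda_T\ge C/2\}\big]\le4\gamma$.
\end{lemma}

\begin{proof}
Write $y=e^{-s\lambda_{x^0}}$ and $\chi=\one\{\lambda_T\ge C/2\}$. Consider $x=(1-\gamma)x^0+\gamma\one_T\in X_Q$. Since $s\gamma C/2=1$, inequality \eqref{eq:amgm} gives
\[
e^{-s\lambda_x}=y^{1-\gamma}e^{-s\gamma\lambda_T}\le(y+\gamma)(1-\chi/2)\le y+\gamma-y\chi/2 .
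\]
By the choice of $x^0$, the left side has expectation at least $\E[y]-\gamma$. Hence $\E[y\chi]\le4\gamma$.
\end{proof}

We can now compare $\hat q$ with $q_S$ point by point. This is what lets one solution serve all users.

\begin{lemma}\label{lem:dom}
Let $S$ be feasible, and let $\hat q$ be built from the sketch in Lemma~\ref{lem:sketch}. Then for every user $\psi$,
\[
\E[\psi\,\hat q]\le\E[\psi\,q_S]+7s .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the minimum of $1$ and
\[
e^{-s\lambda_{x^0}}\one\{\lambda_T\ge C/2\}\ +\ \ex\cdot\one\{\lambda_S\le C,\ \omega\notin Z\}\ +\ (H_S-\lambda_{x^1})_+ .
\]
The first two terms have expectations at most $4\gamma$ and $\gamma$, by Lemmas~\ref{lem:back} and~\ref{lem:caps}. For the third, $\one_T\in X_Q$ and $\lambda_T\ge H_S$, so the second program in \eqref{eq:programs} has value at most $\E|H-H_S|\le\gamma$. Thus $\E(H-\lambda_{x^1})_+\le2\gamma$ and $\E(H_S-\lambda_{x^1})_+\le3\gamma$. Altogether $\E[\eta^2]\le\E[\eta]\le8\gamma$.

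We claim that at every $\omega$,
\begin{equation}\label{eq:pointwise}
\hat q\le q_S+2s+\one_Z+\eta .
\end{equation}
This is trivial on $Z$, so let $\omega\notin Z$.

Suppose first that $\lambda_S>C$. If $\lambda_Q\ge C/2$, then $\hat q\le q_Q\le e^{-C/2}\le2/C\le2s$. Otherwise $\lambda_T\ge C/2$, and $\hat q\le e^{-s\lambda_{x^0}}\le\eta$.

Now suppose that $\lambda_S\le C$, and put $y=e^{-H_S/(1-s)}$. For $v\in T$ we have $\bar p_v\le s$, so $1-\bar p_v\ge e^{-\bar p_v/(1-s)}$. Therefore
\[
q_T\ge\prod_{v\in T}(1-\bar p_v)-\sum_{v\in T}(p_v-\bar p_v)\ge y-\ex .
\]
On the other hand, $e^{-(1-s)H_S}=y^{(1-s)^2}\le y^{1-2s}\le y+2s$ by \eqref{eq:amgm}, so
\[
e^{-\lambda_{\hat x}}\le e^{-(1-s)\lambda_{x^1}}\le e^{-(1-s)H_S}+(H_S-\lambda_{x^1})_+\le y+2s+(H_S-\lambda_{x^1})_+ .
\]
Subtracting and multiplying by $q_Q$ gives $\hat q-q_S\le2s+\ex+(H_S-\lambda_{x^1})_+$. Since also $\hat q\le1$, this proves \eqref{eq:pointwise}.

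Finally, multiply \eqref{eq:pointwise} by $\psi$ and take expectations. We have $\E[\psi\one_Z]\le2s$, because the bound on $Z$ holds for each $u$. By Cauchy--Schwarz, $\E[\psi\eta]\le\sqrt{8K\gamma}\le3s$.
\end{proof}

Standard dependent rounding turns $\hat x$ into a lottery over offer sets. We include the proof in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
In polynomial time one can sample a feasible set $\hat S$ such that $\E_{\hat S}[q_{\hat S}(\omega)]\le\hat q(\omega)$ for every $\omega$.
\end{lemma}

\subsection{Putting It All Together}

\begin{theorem}\label{thm:menu}
Under Assumptions~\ref{as:rum} and~\ref{as:user} and condition \eqref{eq:theta}, there is a randomized algorithm that runs in time $n^{O(\tau)}$ and outputs an $\epsilon$-menu with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
For each sketch, solve \eqref{eq:programs} and draw $O(\tau\log n)$ batches, each consisting of $\lceil2/\gamma\rceil$ independent samples of $\hat S$. The menu $\Lscr$ consists of all the sets drawn.

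Let $\tilde q$ be the average of $q_{\hat S}$ over a batch, and call the batch \emph{good} if $\E[(\tilde q-\E_{\hat S}q_{\hat S})^2]\le\gamma$. This quantity has mean at most $\gamma/2$, so each batch is good with probability at least $1/2$. By Lemma~\ref{lem:saa} and a union bound, with probability at least $1-1/n$ all programs are solved to error $\gamma$ and every sketch has a good batch.

On this event, take any user $\psi$, an optimal set $S$ for that user, and a good batch for the sketch of $S$. Cauchy--Schwarz and Lemmas~\ref{lem:round} and~\ref{lem:dom} give
\[
\E[\psi\,\tilde q]\le\E[\psi\,\hat q]+\sqrt{K\gamma}\le\E[\psi\,q_S]+8s .
\]
Since $8s=\epsilon$, some set in the batch is $\epsilon$-optimal for $\psi$.
\end{proof}

\begin{theorem}\label{thm:query}
Under the same hypotheses, there is a data structure with preprocessing time and space $n^{O(\tau^2)}$ that serves a user with $O(\tau^2\log n)$ evaluations of $\psi$ and in total time
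\[
O(k+\tau^2\log n).
\]
For each fixed user $\psi$, with probability at least $1-2/n$ it returns a feasible set $S$ with $g_\psi(S)\ge\OPT(\psi)-5\epsilon$.
\end{theorem}

\begin{proof}
Build the menu $\Lscr$, and draw fresh samples $\omega_i=(u_i,t_i)$ for $i\le M$, where $M=\lceil K^2\epsilon^{-4}\ln(2n|\Lscr|)\rceil$. For each vector $a\in[0,K/\epsilon]^M$ whose entries are multiples of $\epsilon$, store a set $S\in\Lscr$ that maximizes
\[
\frac1M\sum_{i=1}^Ma_i\,(1-q_S(\omega_i)).
\]
There are at most $(1+K/\epsilon^2)^M=n^{O(\tau^2)}$ such vectors.

Given a user, let $\tilde\psi$ be $\min\{\psi,K/\epsilon\}$ rounded down to a multiple of $\epsilon$. Return the set stored at $a=(\tilde\psi(u_i))_{i\le M}$. This takes the stated time.

We have $0\le\psi-\tilde\psi\le\epsilon+\psi\one\{\psi>K/\epsilon\}$, and so $\E[\psi-\tilde\psi]\le2\epsilon$. Hence $\tilde g(S)=\E[\tilde\psi(1-q_S)]$ lies in $[g_\psi(S)-2\epsilon,\,g_\psi(S)]$ for every $S$. By Hoeffding's inequality, with probability at least $1-1/n$ the displayed average is within $\epsilon$ of $\tilde g(S)$ for all $S\in\Lscr$. The returned set is then within $4\epsilon$ of the best set in $\Lscr$.
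\end{proof}

For a cohesive class and fixed $\epsilon$ and $K$, the number $\tau$ is a constant. For the populations in Proposition~\ref{prop:iso}, where we may assume $\sigma\ge1$, condition \eqref{eq:theta} holds with $\theta=\Phi(-z)$ for some $z=O(\sigma\epsilon^{-1}\log(2K/\epsilon))$. This gives
\begin{equation}\label{eq:tau}
\log\tau=O\big(\sigma^2\epsilon^{-2}\log^2(2K/\epsilon)\big).
\end{equation}
Applying the two theorems to the examples of Section~\ref{sec:ex} yields the following.

\begin{corollary}
Fix $\sigma,\epsilon>0$. Each of the following holds for all $k$, with probability at least $1-2/n$.
\begin{itemize}
\item[(a)] In the multinomial probit model, an $\epsilon$-optimal offer set can be computed in polynomial time.
\item[(b)] After polynomial preprocessing, an $\epsilon$-optimal offer set for a smoothed history of length $m$ in $\R^D$ can be found in time $O(k+mD\log n)$, for any noise satisfying Assumption~\ref{as:rum}.
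\end{itemize}
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

Throughout this section $\xi_v=0$, $\xi_\emptyset$ is uniform on $[0,1]$, and the $\mu_v$ take values in $[0,s]$ for some $s\le1$. Thus $f(S,u)=\max_{v\in S}\mu_v(u)$. Both of our bounds use one counting argument.

\begin{lemma}\label{lem:count}
Let $V=[k]\times[\ell]$ with $\ell\ge16k$. For $a\in[\ell]^k$, let $S_a=\{(j,a_j):j\in[k]\}$. Suppose that there are users $\psi_a$ with $g_{\psi_a}(S_a)=s$ and
\[
\int\mu_v\psi_a\,dP\le\begin{cases}s/k,&v\in S_a,\\ s/(2k),&v\notin S_a,\end{cases}
\]
and that for each $u$ the number $\psi_a(u)$ takes at most two values as $a$ varies. Then every $(s/4)$-menu has at least $n^{k/4}$ sets. Moreover, any data structure, of any size, that returns an $(s/4)$-optimal set with probability at least $1/2$ for each user needs at least $(k/4)\log_2n-1$ evaluations of $\psi$ in the worst case.
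\end{lemma}

\begin{proof}
Bounding the maximum by the sum gives $g_{\psi_a}(S)\le(s/2)(1+|S\cap S_a|/k)$ for feasible $S$. So an $(s/4)$-optimal set has $|S\cap S_a|\ge k/2$. For fixed $S$ and uniformly random $a$, a union bound over subsets of $S$ shows that this has probability at most $2^k\ell^{-k/2}$. This is at most $n^{-k/4}$, because $(\ell/4)^2\ge k\ell=n$. The first claim follows.

Once its random choices are fixed, a data structure making $r$ evaluations has at most $2^r$ possible outputs on these users. Averaging over $a$ gives $2^rn^{-k/4}\ge1/2$.
\end{proof}

\subsection{Cohesion Is Necessary}

\begin{theorem}\label{thm:converse}
Suppose that $\Pscr$ is not cohesive. Then there are $\epsilon>0$ and $K$ for which the following hold, over instances with $P\in\Pscr$ that satisfy Assumptions~\ref{as:rum} and~\ref{as:user}.
\begin{itemize}
\item[(a)] For every $k$ and every multiple $n\ge16k^2$ of $k$, there is an instance in which every $\epsilon$-menu has at least $n^{k/4}$ sets, and finding an $\epsilon$-optimal set with probability $1/2$ takes at least $(k/4)\log_2n-1$ evaluations of $\psi$.
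\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized algorithm with the access of Section~\ref{sec:model} finds an $\epsilon$-optimal set with probability $1/2$ using polynomially many bit operations.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\Delta_P(s,\theta)$ is monotone in both arguments, there are $s\in(0,1]$ and $c>0$ such that for every $\theta>0$ some $P\in\Pscr$ has $\Delta_P(s,\theta)>c$. We take $\epsilon=s/4$ and $K=4/c$.

Given an integer $L$, choose such a $P$ for $\theta=c/(2L)$. Merging the separated sets greedily gives $L$ groups $G_1,\dots,G_L$ that are pairwise $s$-separated and have masses in $[\theta,2\theta]$. To an item $v$ with a non-empty index set $I_v\subset[L]$, assign the $1$-Lipschitz utility
\[
\mu_v(u)=\max_{i\in I_v}\,(s-d(u,G_i))_+ .
\]
On $G_i$ this equals $s$ if $i\in I_v$, and $0$ otherwise. For $I\subset[L]$ with $|I|\ge L/2$, the density
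\[
\psi_I=\frac1{|I|}\sum_{i\in I}\frac{\one_{G_i}}{P(G_i)}
\]
is at most $2/(L\theta)=K$, so it is a user.

(a) Let $\ell=n/k$ and $L=k2^\ell$, and index the groups by pairs $(j,z)\in[k]\times\{0,1\}^\ell$. Give item $(j,i)$ the index set $\{(j,z):z_i=1\}$. Let $\psi_a=\psi_I$ for $I=\{(j,z):z_{a_j}=1\}$, which has size $L/2$. The items of $S_a$ cover $I$, each covering a fraction $1/k$ of it. Every other item covers a fraction $1/(2k)$. So Lemma~\ref{lem:count} applies.

(b) By \citet{feige}, given $k$ and subsets $I_v$ of $[L]$, it is NP-hard to distinguish the case in which some $k$ subsets cover $[L]$ from the case in which any $k$ cover at most $2L/3$ elements. Duplicating subsets, we may assume $n\ge L$. For $\psi=\psi_{[L]}$, the value $g_\psi(S)$ is $s$ times the fraction of $[L]$ covered by $S$. In the first case an $\epsilon$-optimal set covers at least $3L/4$ elements, so finding one decides the problem.

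It remains to simulate access to the instance. Fix $P$ and the groups for each $L$. At a sample $(u,t)$, every $p_v(u,t)$ is determined by $I_v$ and the $L$ bits $\one\{s-d(u,G_i)>t\}$. Neither these bits nor $\psi(u)$ depend on the set system. Repeat the algorithm polynomially many times and keep the set of largest coverage, so that the failure probability is below the reciprocal of the number of instances of the given size. As in \citet{adleman}, one choice of samples and coins then works for all of these instances. The coins, the bits above, and polynomially many digits of each $\psi(u)$ form an advice string of polynomial length.
\end{proof}

The masses of the groups were used only to bound $K$. So some restriction like Assumption~\ref{as:user} is needed: without one, the same construction applies to a Gaussian population.

\subsection{The Exponent for Gaussian Populations}

The next bound matches \eqref{eq:tau} up to the squared logarithm and a constant factor.

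\begin{theorem}\label{thm:gauss}
Let $\sigma\ge1$, $0<\epsilon\le1/8$ and $K=25$, and put $k=\lfloor\exp(\sigma^2/(64\epsilon^2))\rfloor$. For every multiple $n\ge16k^2$ of $k$, there is an instance with $P=N(0,\sigma^2I)$ in which every $\epsilon$-menu has at least $n^{k/4}$ sets.
\end{theorem}

\begin{proof}
Note that $k\ge2$. Let $s=4\epsilon$ and $\ell=n/k$, and write $u=(y,z)\in\R^k\times\R^\ell$. Define the $1$-Lipschitz functions
\[
\Gamma_j(u)=\min_{j'\ne j}\frac{y_j-y_{j'}}{\sqrt2},\qquad\mu_{(j,i)}(u)=\big(\min\{s,\Gamma_j(u),z_i\}\big)_+ .
\]
Let user $a$ be $P$ conditioned on $E_a=\bigcup_j\{\Gamma_j\ge s,\ z_{a_j}\ge\sigma\}$. The $k$ events in this union are disjoint and equally likely, and $P(E_a)$ does not depend on $a$. On the $j$th event, item $(j,a_j)$ has utility $s$, items $(j',i)$ with $j'\ne j$ have utility $0$, and each remaining item has utility $0$ with probability $1/2$. So Lemma~\ref{lem:count} applies, provided that $\int\psi_a^2\,dP=1/P(E_a)\le25$.

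Put $\rho=\sqrt2s/\sigma$, so that $\rho^2\le1/2$ and $2\rho^2\ln k\le1$. Let $Y$ be the maximum of $k$ independent standard normals. Shifting the largest coordinate by $\rho$ standard deviations, and then using Jensen's inequality, gives
\[
P\big(\max_j\Gamma_j\ge s\big)=\E_Y\big[e^{-\rho Y-\rho^2/2}\big]\ge e^{-\rho\sqrt{2\ln k}-\rho^2/2}\ge e^{-5/4}.
\]
Hence $P(E_a)\ge e^{-5/4}\Phi(-1)>1/25$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For conversion under random utility models, one property of the population decides whether near-optimal offer sets can be computed efficiently and whether they can be stored in advance. With cohesion, a polynomial menu serves every user in time $O(k+\log n)$. Without it, menus need $n^{\Omega(k)}$ sets and the problem contains maximum coverage. We leave open how far the space can be reduced by structures other than menus, and how to update the catalog quickly. Revenue objectives are also open, since our comparison of offer sets relies on additional items never doing harm.

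\appendix

\section{Solving the Convex Programs by Sample Average Approximation}\label{app:saa}

\begin{lemma}\label{lem:saa}
Each program in \eqref{eq:programs} can be solved to additive error $\gamma$, with probability at least $1-\delta$, in time polynomial in $n$, $\tau$ and $\log(1/\delta)$.
\end{lemma}

\begin{proof}
For each $\omega$, both integrands are convex in $x$, take values in $[0,\Lambda]$, and are $1$-Lipschitz for the $\ell_1$ norm. The cube $[0,1]^V$ has a $(\gamma/16)$-net in this norm of size at most $(1+16n/\gamma)^n$. Draw $O(\Lambda^2\gamma^{-2}(n\log(n/\gamma)+\log(1/\delta)))$ samples of $\omega$. By Hoeffding's inequality, with probability at least $1-\delta$ the sample average is within $\gamma/8$ of the expectation on the net, and hence within $\gamma/4$ on the whole cube.

The sample average is convex and $\sqrt n$-Lipschitz for the Euclidean norm, and $X_Q$ has diameter at most $\sqrt n$. So projected subgradient descent minimizes it to error $\gamma/2$ in $O(n^2/\gamma^2)$ steps. The resulting point has error at most $\gamma$ in the original program.
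\end{proof}

\section{Additional Proofs}

\subsection{Proof of Proposition~\ref{prop:iso}}\label{app:iso}

Let $A^r$ be the open $r$-neighborhood of a Borel set $A$. For $P$ as in the statement, the isoperimetric inequality of \citet{bl} says that
\[
P(A^r)\ge\Phi\big(\Phi^{-1}(P(A))+r/\sigma\big).
\]
Suppose that $P(A)=\Phi(-z')$ with $z'\ge z$, and let $\varphi$ be the standard normal density. Then
\[
P(A^{s/2})\ge\int_{z'}^\infty\varphi(y-\rho)\,dy=\int_{z'}^\infty e^{\rho y-\rho^2/2}\varphi(y)\,dy\ge e^{\rho z-\rho^2/2}P(A).
\]
The last bound also holds when $P(A)=0$. If the sets $A_j$ are $s$-separated, their neighborhoods $A_j^{s/2}$ are disjoint and have total mass at most $1$. Summing over $j$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Start from $x=\hat x$. While two coordinates are fractional, move mass between them until one of them becomes integral, choosing between the two directions so that the expected change is zero. If one fractional coordinate remains, round it up with probability equal to its value, and down otherwise. The final vector is the indicator of a set $R$ disjoint from $Q$, with $|R|\le\lceil\sum_v\hat x_v\rceil\le k-|Q|$. Let $\hat S=Q\cup R$.

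Fix $\omega$. The function $\prod_v(1-x_vp_v(\omega))$ is linear in each coordinate. It is concave along each move between two coordinates, since it is then a quadratic with non-positive leading coefficient. So its expectation never increases, and
\[
\E_{\hat S}[q_{\hat S}]\le q_Q\prod_v(1-\hat x_vp_v)\le q_Q\,e^{-\lambda_{\hat x}}=\hat q .
\]
This is the required bound. \qed

\end{document}
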